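# Revisiting the Link between Polarization and Conflict

Claude

*Autonomous unpublished manuscript*

**Abstract.** The use of the Esteban–Ray polarization index to predict conflict rests on an approximate solution of their conflict game. We replace the approximation by two-sided bounds. If marginal cost is convex and vanishes at zero, and the losses between groups form a metric, an index computed from the primitives lies between $1/4$ and $2$ times equilibrium conflict. This holds for any number of groups, any degree of group cohesion and any mix of public and private prizes. For isoelastic costs the index has a closed form. In contrast, with a public prize, isoelastic cost and positive cohesion, every index induced by an Esteban–Ray antagonism function reverses the conflict ranking of some societies by an arbitrarily large factor. With a public prize, quadratic cost and full cohesion, conflict on the line nevertheless satisfies the Esteban–Ray axioms, exactly when alienation is convex.

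## Introduction

Esteban and Ray [4] (henceforth ER) proposed to measure polarization because they expected it to explain social conflict. Their axioms, as corrected by Kawada et al. [9], lead to the indices $\sum_{i,j}\pi_i^{1+\alpha}\pi_j|y_i-y_j|$. Crespo and Raventós-Pujol [2] have recently shown that, with indivisible individuals, the distance may be replaced by any convex alienation function. They leave the choice within this family to the practitioner, and they suggest that studies of conflict be re-examined with the new indices. This raises a basic question: which index, if any, measures conflict?

The accepted answer comes from the conflict game of ER [5, 6]. Groups with population shares $n_i$ and mutual distances $\delta_{ij}$ spend resources, at individual cost $c$, to win a prize of which a fraction $\lambda$ is public. For fully cohesive groups, ER [6] obtain for the resources per capita $\rho$ the formula
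$$
\rho\,c'(\rho)\approx\lambda P+(1-\lambda)F,\qquad P=\sum_{i,j}n_i^2n_j\delta_{ij},\qquad F=\sum_i n_i(1-n_i). \tag{0.1}
$$
Here $P$ is polarization with $\alpha=1$ and $F$ is fractionalization. This formula is the basis of the empirical study [3], and a related argument supports the index of Montalvo and Reynal-Querol [10]. It is derived by replacing the equilibrium winning probabilities by population shares. ER examine that step in special cases and by simulation. To our knowledge, no estimate of conflict with an error bounded uniformly over societies was available.

We obtain three results. The first and main one is such an estimate (Theorem 2.2). It covers every cost function whose marginal cost is convex and vanishes at zero, every degree of cohesion and every $\lambda$. For metric losses, quadratic cost and full cohesion it reads
$$
\frac{\rho^4}{4}\le\lambda^2Q+2\lambda(1-\lambda)P+(1-\lambda)^2F\le2\rho^4,\qquad Q=\sum_{i,j}n_i^2n_j^2\delta_{ij}^2. \tag{0.2}
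$$
Thus conflict over a public prize is governed by $Q$, in which alienation is strictly convex and identification enters on both sides of each pair. The classical index $P$ measures the *interaction* between the public and the private prize. The estimate extends, with other constants, to losses given by a convex alienation function $f$ with $f(2d)/f(d)$ bounded. For a public prize we also treat every isoelastic cost. In that case the constants are optimal when marginal cost is convex and losses are metric (Theorem 3.2).

Second, we show that a new index is needed. With a public prize, metric losses, quadratic cost and $m$ fully cohesive groups, the worst multiplicative error in (0.1) has exact order $\sqrt m$, in both directions (Proposition 5.1). No other antagonism function, and no increasing transformation of the resulting index, makes the error bounded (Theorem 5.2).

Third, we show that the obstacle is the functional form and not the axioms. With a public prize, quadratic cost and full cohesion, conflict on the line satisfies Condition H and Axioms 1–3 if and only if losses are a convex function of distance (Theorem 4.1). These are precisely the alienation functions found in [2].

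Two other works are close to ours. Huremović and Ozkes [8] characterize $P$ on networks, within the ER functional form. Aranda et al. [1] measure polarization by the least effort needed to reach consensus. Their motivation is different, but one of their indices is closely related to $Q$ (Remark 3.3).

Section 1 presents the game and Section 2 proves the main theorem. Section 3 derives the closed forms. Section 4 studies the axioms, and Section 5 compares the ER indices with equilibrium conflict.

## 1. The Conflict Model by Esteban and Ray

### 1.1. Societies and alienation

A *society* consists of $m\ge2$ groups, with $\pi_i\in\mathbb N_{++}$ individuals in group $i$. Put $N=\sum_i\pi_i$ and $n_i=\pi_i/N$. A member of group $i$ loses $\delta_{ij}$ when the policy of group $j$ replaces that of her own group. We assume that $\delta_{ii}=0$, that $\delta_{ij}=\delta_{ji}>0$ for $i\ne j$, and that for some $\kappa\ge1$
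$$
\delta_{ij}\le\kappa(\delta_{ik}+\delta_{kj})\qquad\text{for all } i,j,k. \tag{1.1}
$$
Losses are *metric* if $\kappa=1$. This includes distances on the line, in several dimensions and on networks.

An *alienation function* is a continuous, non-decreasing function $f$ on $\mathbb R_+$ with $f(0)=0$ and $f(d)>0$ for $d>0$. Given $f$, a distribution $(\boldsymbol\pi,\boldsymbol y)$ with distinct positions $y_i\in\mathbb R$ defines a society through $\delta_{ij}=f(|y_i-y_j|)$.

**Remark 1.1.** If $f$ is convex, then $f(a+b)\le\frac12(f(2a)+f(2b))$. Hence (1.1) holds for all distributions with $\kappa=\frac12\sup_{d>0}f(2d)/f(d)$, provided this is finite. For $f(d)=d^k$ with $k\ge1$ we get $\kappa=2^{k-1}$. The same ratio governs Axiom 3 in [2].

Following [2], an *effective antagonism function* $\theta(\pi,d)$ is non-decreasing in both variables, continuous in $d$, zero at $d=0$, and positive when $\pi,d>0$. It induces the index
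$$
P_\theta(\boldsymbol\pi,\boldsymbol y)=\sum_{i,j}\pi_i\pi_j\,\theta(\pi_i,|y_i-y_j|).
$$

### 1.2. Equilibrium conflict

We now describe the game of [6]. The winning group spends a fraction $\lambda\in[0,1]$ of a budget on its preferred policy and divides the rest among its members. Relative to a victory of her own group, a member of $i$ loses
$$
\Delta_{ij}=\lambda\delta_{ij}+v_i,\qquad v_i=\frac{1-\lambda}{n_i},
$$
when $j\ne i$ wins. We set $\Delta_{ii}=0$.

Each individual contributes an amount $r\ge0$ at cost $c(r)$. Throughout, $c(0)=c'(0)=0$, and $c'$ is continuous, strictly increasing and unbounded. We write $g$ for the inverse of $c'$. Group $i$ wins with probability $s_i$, equal to its share of total contributions. If nobody contributes, a fixed lottery decides. The expected loss of a member of $i$ is
$$
L_i=\sum_js_j\Delta_{ij}.
$$

An individual gives weight $1$ to her own payoff and weight $\gamma\in[0,1]$ to the payoff of each other member of her group. We call $\gamma$ the *cohesion*. She therefore minimizes $Nw_iL_i+c(r)$, where
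$$
w_i=\gamma n_i+\frac{1-\gamma}{N}.
$$

**Definition 1.2.** *Equilibrium conflict* is the average contribution $\rho$ in a pure Nash equilibrium. We also write $C=\rho\,c'(\rho)$.

At least two groups contribute in equilibrium. Indeed, if nobody contributed, someone would gain from a tiny contribution, and if only one group did, a contributor would gain by halving hers. Thus $L_i$ is a positive convex function of the contribution of any member of $i$, with derivative $-L_i/(N\rho)$. Since $c'(0)=0$, her best response is characterized by $c'(r)=w_iL_i/\rho$.

For $t>0$ define the *response function*
$$
h_i^t(x)=\frac{n_i}{t}\,g\!\left(\frac{w_ix}{t}\right),\qquad x\ge0.
$$
Equilibria then correspond to the numbers $\rho>0$ and probability vectors $s$ such that
$$
s_i=h_i^\rho(L_i)\qquad\text{for all } i. \tag{1.2}
$$
Every solution has $0<s_i<1$, because $L_i=0$ exactly when $s_i=1$. A solution exists by Brouwer's theorem, applied to $s\mapsto(h_i^t(L_i))_i$ with $t=t(s)$ chosen so that the coordinates add up to one. Our bounds hold at every equilibrium.

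**Definition 1.3 (Condition C).** The cost satisfies *Condition C* if $c'$ is convex, or equivalently if $g$ is concave.

In the smooth form $c'''\ge0$, this is the assumption made in [6].

## 2. The Structure of Equilibrium Conflict

System (1.2) couples all the groups, and its solution can be very far from the population shares. We avoid solving it by means of a thought experiment.

Suppose that the level of conflict is $t$ and that all the rivals of group $i$ believe that $i$ will win. Rival $j$ then expects to lose $\Delta_{ji}$, and it supplies $h_j^t(\Delta_{ji})$. Let $i$ respond to this opposition, and add these responses over $i$. We obtain
$$
\Gamma(t)=\sum_ih_i^t\Big(\sum_j\Delta_{ij}\,h_j^t(\Delta_{ji})\Big).
$$
No equilibrium quantity appears in $\Gamma$. The function $t\,\Gamma(t)$ is positive, continuous and decreasing, so $\Gamma$ decreases strictly from $+\infty$ to $0$.

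**Definition 2.1.** The *conflict index* $\hat\rho$ is the unique solution of $\Gamma(\hat\rho)=1$.

To compare $\hat\rho$ with $\rho$ we estimate $\Gamma(\rho)$. Concavity reduces this to a comparison between the loss that a group suffers from one rival and its expected loss. The triangle inequality then gives the upper bound. For the lower bound we treat the public and private parts of the prize separately.

**Theorem 2.2.** *Assume (1.1) and Condition C, and let $\lambda,\gamma\in[0,1]$. In every equilibrium of every society,*
$$
\frac1{4\kappa}\le\Gamma(\rho)\le2\kappa\qquad\text{and}\qquad\frac{\rho}{4\kappa}\le\hat\rho\le2\kappa\rho .
$$
*If $\lambda=1$, then $4\kappa$ can be replaced by $2\kappa$.*

We first isolate the consequences of (1.1), which do not depend on the cost. Fix an equilibrium and put
$$
d_{ij}=\lambda\delta_{ij},\qquad \ell_i=\sum_js_jd_{ij},\qquad D=\sum_is_i\ell_i,\qquad X_{ij}=\frac{\Delta_{ij}}{L_i}.
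$$
Then $L_i=\ell_i+v_i(1-s_i)$ and $\sum_js_jX_{ij}=1$.

**Lemma 2.3.** *For all $i,j$:*

(a) $X_{ij}X_{ji}\le\kappa(X_{ij}+X_{ji})$;

(b) $\ell_j\le\kappa(d_{ij}+\ell_i)$;

(c) $D\le2\kappa\ell_i$.

*Proof.* Part (a) is trivial for $i=j$, so let $i\ne j$. For every $k$,
$$
\frac{\Delta_{ik}}{\Delta_{ij}}\ge\min\Big\{1,\frac{\delta_{ik}}{\delta_{ij}}\Big\}.
$$
For $k=i$ both sides vanish. For $k\ne i$ the left side is $(\lambda\delta_{ik}+v_i)/(\lambda\delta_{ij}+v_i)$, which lies between $1$ and $\delta_{ik}/\delta_{ij}$. Adding the same inequality with $i$ and $j$ exchanged, and using (1.1), gives
$$
\frac{\Delta_{ik}}{\Delta_{ij}}+\frac{\Delta_{jk}}{\Delta_{ji}}\ge\frac1\kappa .
$$
Averaging with weights $s_k$ yields $1/X_{ij}+1/X_{ji}\ge1/\kappa$, which is (a).

For (b), average $d_{jk}\le\kappa(d_{ij}+d_{ik})$ with weights $s_k$. For (c), average (b) with weights $s_j$. ∎

*Proof of Theorem 2.2.* Write $h_i=h_i^\rho$ and $M_i=\sum_j\Delta_{ij}h_j(\Delta_{ji})$, so that $\Gamma(\rho)=\sum_ih_i(M_i)$. Each $h_i$ is increasing and concave, with $h_i(0)=0$ and $h_i(L_i)=s_i$. Therefore
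$$
s_i\min\{1,x\}\le h_i(xL_i)\le s_i\max\{1,x\}\qquad\text{for all } x\ge0. \tag{2.1}
$$

*Step 1: the upper bound.* Since $\Delta_{ji}=X_{ji}L_j$, inequality (2.1) gives
$$
M_i\le L_i\sum_js_jX_{ij}\max\{1,X_{ji}\}.
$$
The sum on the right is at least $1$. Applying (2.1) again, and then Lemma 2.3(a), we get
$$
\Gamma(\rho)\le\sum_{i,j}s_is_jX_{ij}\max\{1,X_{ji}\}\le\kappa\sum_{i,j}s_is_j(X_{ij}+X_{ji})=2\kappa .
$$

*Step 2: splitting the lower bound.* Put $Y_{ij}=\min\{1,X_{ji}\}$. By (2.1), $M_i\ge L_i\sum_js_jX_{ij}Y_{ij}$, and this sum is at most $1$. A second use of (2.1) gives
$$
\Gamma(\rho)\ge\sum_{i,j}s_is_jX_{ij}Y_{ij}.
$$
Let
$$
u_i=\frac{v_i(1-s_i)}{L_i},\qquad z_i=s_iu_i,\qquad \tau=1-\sum_iz_i=\sum_i\frac{s_i\ell_i}{L_i}.
$$
Thus $u_i\in[0,1]$ is the private fraction of the expected loss of $i$, and $\tau$ is the average public fraction. Substituting $\Delta_{ij}=d_{ij}+v_i$ for $j\neq i$, we obtain $\Gamma(\rho)\ge\Gamma_1+\Gamma_2$, where
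$$
\Gamma_1=\sum_i\frac{s_i}{L_i}\sum_js_jd_{ij}Y_{ij},\qquad
\Gamma_2=\sum_iz_ib_i,\qquad
b_i=\frac1{1-s_i}\sum_{j\ne i}s_jY_{ij}.
$$

*Step 3: the public part.* We claim that
$$
\Gamma_1\ge\frac{\tau}{2\kappa}. \tag{2.2}
$$
If $\lambda=0$, both sides vanish. Otherwise every $\ell_j$ is positive, and for $j\ne i$
$$
X_{ji}\ge\frac{d_{ij}+v_j}{\ell_j+v_j}\ge\min\Big\{1,\frac{d_{ij}}{\ell_j}\Big\}.
$$
Consequently, for all $j$, including $j=i$,
$$
d_{ij}Y_{ij}\ge\min\Big\{d_{ij},\frac{d_{ij}^2}{\ell_j}\Big\}\ge\frac{d_{ij}}{\kappa}-\frac{\ell_j}{4\kappa^2}.
$$
The last step uses $\kappa\ge1$ and $(d_{ij}-\ell_j/(2\kappa))^2\ge0$. By Lemma 2.3(c),
$$
\sum_js_jd_{ij}Y_{ij}\ge\frac{\ell_i}{\kappa}-\frac{D}{4\kappa^2}\ge\frac{\ell_i}{2\kappa},
$$
and (2.2) follows.

If $\lambda=1$, then $\tau=1$ and $\Gamma(\rho)\ge1/(2\kappa)$. More generally, (2.2) gives $\Gamma(\rho)\ge1/(4\kappa)$ whenever $\tau\ge1/2$.

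*Step 4: the private part.* Assume $\tau<1/2$. We claim that
$$
b_i\ge\frac{1-2\tau}{\kappa}\qquad\text{for every } i. \tag{2.3}
$$

Suppose first that $z_i\le1/2$. For $j\ne i$ we have $X_{ji}\ge v_j/L_j\ge u_j$, so $Y_{ij}\ge u_j$. Since $1-s_i\le1-z_i$,
$$
b_i\ge\frac{\sum_{j\ne i}z_j}{1-z_i}=1-\frac{\tau}{1-z_i}\ge1-2\tau .
$$

Suppose now that $z_i>1/2$. Then $s_j<1/2<s_i$ for all $j\ne i$. We show that $i$ is a largest group. If $n_j>n_i$, then $w_j\ge w_i$. Moreover, $n\mapsto n\,g(x/n)$ is non-decreasing for each $x\geq 0$, because $g$ is concave and $g(0)=0$. These two facts give $h_j(v_jx)\ge h_i(v_ix)$ for all $x\ge0$. As $L_j\ge v_j(1-s_j)\ge v_j(1-s_i)$, it follows from (2.1) that
$$
s_j=h_j(L_j)\ge h_j\big(v_j(1-s_i)\big)\ge h_i\big(v_i(1-s_i)\big)=h_i(u_iL_i)\ge z_i>\tfrac12,
$$
a contradiction.

Hence, for every $j\ne i$, we have $\Delta_{ji}\ge v_j\ge v_i\ge v_i(1-s_i)$. Lemma 2.3(b) gives $L_j\le\ell_j+v_j\le\kappa(\Delta_{ji}+\ell_i)$. Therefore
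$$
X_{ji}\ge\frac{\Delta_{ji}}{\kappa(\Delta_{ji}+\ell_i)}\ge\frac{v_i(1-s_i)}{\kappa\,(v_i(1-s_i)+\ell_i)}=\frac{u_i}{\kappa},
$$
and so $b_i\ge u_i/\kappa$. Finally, $\tau\ge s_i(1-u_i)\ge(1-u_i)/2$, that is, $u_i\ge1-2\tau$. This proves (2.3).

Combining (2.2) and (2.3),
$$
\kappa\,\Gamma(\rho)\ge\frac\tau2+(1-\tau)(1-2\tau)=\frac14+(1-2\tau)\Big(\frac34-\tau\Big)\ge\frac14 .
$$

*Step 5: from $\Gamma$ to $\hat\rho$.* Recall that $t\,\Gamma(t)$ is decreasing. If $\hat\rho\ge\rho$, then $\hat\rho=\hat\rho\,\Gamma(\hat\rho)\le\rho\,\Gamma(\rho)$. If $\hat\rho\le\rho$, the inequality is reversed. So $\hat\rho$ lies between $\rho$ and $\rho\,\Gamma(\rho)$, and the theorem follows. ∎

**Remark 2.4.** Only Step 4 uses that all individuals have the same cost. For $\lambda=1$, the theorem therefore holds when each individual $k$ has her own cost $c_k$ satisfying Condition C. One takes $h_i^t(x)=(Nt)^{-1}\sum_{k\in i}g_k(w_ix/t)$, where $g_k$ is the inverse of $c_k'$.

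## 3. New Indices that Track Equilibrium Conflict

In this section the cost is isoelastic, $c'(r)=r^{1/\alpha}$ with $\alpha>0$. Condition C means $\alpha\le1$, and quadratic cost means $\alpha=1$. Put
$$
a_i=n_iw_i^\alpha,\qquad A=\sum_ia_i .
$$
Under full cohesion $a_i=n_i^{1+\alpha}$, so $\alpha$ plays the role of the identification exponent of ER.

**Corollary 3.1.** *Let $0<\alpha\le1$ and $\lambda,\gamma\in[0,1]$, and define*
$$
\Psi_\alpha=\sum_ia_i\Big(\sum_ja_j\,\Delta_{ij}\,\Delta_{ji}^\alpha\Big)^{\alpha}.
$$
*Under (1.1), every equilibrium satisfies*
$$
\frac1{4\kappa}\,\rho^{(1+\alpha)^2}\le\Psi_\alpha\le2\kappa\,\rho^{(1+\alpha)^2}.
$$
*In particular, (0.2) holds when $\alpha=\gamma=\kappa=1$.*

*Proof.* Here $h_i^t(x)=a_ix^\alpha t^{-1-\alpha}$, so $\Gamma(t)=\Psi_\alpha\,t^{-(1+\alpha)^2}$, and Theorem 2.2 applies. For $\alpha=\gamma=1$,
$$
\Psi_1=\sum_{i\ne j}n_in_j(\lambda n_i\delta_{ij}+1-\lambda)(\lambda n_j\delta_{ij}+1-\lambda)=\lambda^2Q+2\lambda(1-\lambda)P+(1-\lambda)^2F.\qquad∎
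$$

With quadratic cost and metric losses, conflict thus lies between $0.84\,\Psi_1^{1/4}$ and $1.42\,\Psi_1^{1/4}$ in every society. The constant $2$ is attained whenever there are two groups, since multiplying the two equations (1.2) gives $\rho^4=a_1a_2\Delta_{12}\Delta_{21}=\Psi_1/2$.

For a public prize we can use a sum over pairs, improve the constants, and dispense with Condition C.

**Theorem 3.2.** *Let $\lambda=1$, $\gamma\in[0,1]$ and $\alpha>0$, and define*
$$
Q_\alpha=A^{\frac1\alpha-1}\sum_{i,j}a_ia_j\,\delta_{ij}^{1+\alpha}.
$$
*Under (1.1), every equilibrium satisfies*
$$
1\le\frac{Q_\alpha}{C^{1+\alpha}}\le2\kappa\quad\text{if }\alpha\le1,\qquad
(2\kappa)^{1-\alpha}\le\frac{Q_\alpha}{C^{1+\alpha}}\le(2\kappa)^{2+\alpha}\quad\text{if }\alpha>1.
$$
*For metric losses and each $\alpha\le1$, the constants $1$ and $2$ are optimal.*

*Proof.* Since $\rho^{1+\alpha}=C^\alpha$, equation (1.2) reads $s_i=a_i(L_i/C)^\alpha$. We normalize by setting
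$$
\nu_i=\frac{a_i}{A},\qquad x_i=\frac{A^{1/\alpha}L_i}{C},\qquad e_{ij}=\frac{A^{1/\alpha}\delta_{ij}}{C}.
$$
Then $s_i=\nu_ix_i^\alpha$, $x_i=\sum_js_je_{ij}$ and $X_{ij}=e_{ij}/x_i$. Put
$$
T=\frac{Q_\alpha}{C^{1+\alpha}}=\sum_{i,j}\nu_i\nu_je_{ij}^{1+\alpha},\qquad
E=\sum_{i,j}s_is_je_{ij}=\sum_i\nu_ix_i^{1+\alpha}.
$$
As $\sum_i\nu_ix_i^\alpha=1$, Jensen's inequality gives $E\ge1$. The same identity shows that some $x_i$ is at most $1$, so Lemma 2.3(c) gives $E\le2\kappa$.

By Hölder's inequality,
$$
E=\sum_{i,j}\nu_i\nu_j\,e_{ij}(x_ix_j)^\alpha\le T^{\frac1{1+\alpha}}E^{\frac{2\alpha}{1+\alpha}}.
$$
Hence $T\ge E^{1-\alpha}$, which gives both lower bounds.

If $\alpha\le1$, Hölder's inequality and Lemma 2.3(a) yield
$$
T=\sum_{i\neq j}s_is_j\,e_{ij}^{1-\alpha}(X_{ij}X_{ji})^\alpha
\le E^{1-\alpha}\Big(\sum_{i,j}s_is_jX_{ij}X_{ji}\Big)^{\alpha}\le(2\kappa)^{1-\alpha}(2\kappa)^\alpha=2\kappa .
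$$
If $\alpha>1$, write Lemma 2.3(a) as $e_{ij}\le\kappa(x_i+x_j)$. Minkowski's inequality then gives $T\le(2\kappa)^{1+\alpha}E\le(2\kappa)^{2+\alpha}$.

It remains to prove optimality. For $m$ equal and equidistant groups, the symmetric equilibrium has $x_i=1$ and $e_{ij}=m/(m-1)$ for $i\ne j$. Thus $T=(m/(m-1))^\alpha$, which tends to $1$.

For two groups we have $s_1=\nu_1(s_2e_{12})^\alpha$ and $s_2=\nu_2(s_1e_{12})^\alpha$. Multiplying these equations gives $T=2(s_1x_1)^{1-\alpha}$, and dividing them gives $(s_2/s_1)^{1+\alpha}=\nu_2/\nu_1$. Take $\pi_2=1$ and let $\pi_1\to\infty$. Then $\nu_1\to1$, $s_1\to1$ and $x_1^\alpha=s_1/\nu_1\to1$, so $T\to2$. ∎

Since $C^{1+\alpha}=\rho^{(1+\alpha)^2/\alpha}$, the number $Q_\alpha^{\alpha/(1+\alpha)^2}$ is within a factor $2\kappa$ of $\rho$ for every $\alpha>0$. The theorem also ties together the two choices left open in [2]. Even when losses are linear in distance, the exponent $\alpha$ comes with the strictly convex alienation $d^{1+\alpha}$. The reason is that a distant group matters twice: its victory hurts more, and it fights harder.

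**Remark 3.3.** Take quadratic cost and $\delta_{ij}=|y_i-y_j|$. For $\gamma=1$,
$$
Q_1=Q=2\Big(\sum_in_i^2\Big)\min_{y}\sum_in_i^2(y_i-y)^2 .
$$
The minimum is the index $\mathrm{MEC}_{2,2}$ of [1]. Theorem 3.2 thus gives a strategic foundation for its product with the Herfindahl index. For $\gamma=0$ the theorem gives $\sigma\le NC\le\sqrt2\,\sigma$, where $\sigma$ is the standard deviation of positions. In this case the approximation of [6] uses the Gini mean difference.

**Remark 3.4.** For $\alpha=\gamma=\lambda=1$, equation (1.2) says that $(s_i/n_i)_i$ is a positive eigenvector, with eigenvalue $C=\rho^2$, of the symmetric matrix
$$
B=(n_i\delta_{ij}n_j)_{i,j}.
$$
By the Perron–Frobenius theorem, the equilibrium is unique and $C$ is the largest eigenvalue of $B$. This eigenvalue formulation goes back to [5]. Since $Q=\operatorname{tr}B^2$ and $\operatorname{tr}B=0$, the bounds $C^2\le Q\le2C^2$ for Euclidean distances also follow from Schoenberg's theorem that their matrix has exactly one positive eigenvalue [11]. That argument is specific to this linear and symmetric case.

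## 4. Equilibrium Conflict and Axioms 1–3

The index $Q$ is not of the ER form, so one may wonder whether conflict violates the principles behind that form. In this section $\alpha=\gamma=\lambda=1$ and $\delta_{ij}=f(|y_i-y_j|)$ for an alienation function $f$. By Remark 3.4, conflict defines an index $C(\boldsymbol\pi,\boldsymbol y)$ on distributions.

**Theorem 4.1.** *With a public prize, quadratic cost and full cohesion, $C$ satisfies Condition H and Axioms 1–3 if and only if $f$ is convex.*

Condition H requires that rankings be preserved when both populations are replicated. It holds because $C$ depends only on shares. We treat the axioms in turn. Each compares two distributions with the same population, so we may build $B$ from any common multiple of the shares.

### 4.1. On Axiom 1

Axiom 1 requires that
$$
C\big((p,q,q),(0,a,b)\big)<C\big((p,2q),(0,\tfrac{a+b}2)\big)
$$
when $a\ne b$ are close to a given $x>0$ and $q$ is small relative to $p$. The following statement implies both the version in [2] and the version in [9].

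**Proposition 4.2.** *For every $x>0$ there is $\epsilon>0$ such that this inequality holds for all $q<p$ and all distinct $a,b\in(x-\epsilon,x+\epsilon)$.*

*Proof.* After the merger, the largest eigenvalue is $2pq\,f(\frac{a+b}2)$. Before it, split $B$ into the entries that involve the large group and the remaining entries. The triangle inequality for the operator norm, together with $q<p$, bounds the largest eigenvalue by
$$
pq\Big(\sqrt{f(a)^2+f(b)^2}+f(|b-a|)\Big).
$$
As $a,b\to x$, the coefficients of $pq$ in the two expressions tend to $2f(x)$ and $\sqrt2f(x)$, respectively. ∎

### 4.2. On Axiom 2

Axiom 2 requires that, for sizes $p,q,r$ with $p>r$, positions $y/2<x<y$, and $0<\eta<y-x$,
$$
C\big((p,q,r),(0,x,y)\big)<C\big((p,q,r),(0,x+\eta,y)\big).
$$

**Proposition 4.3.** *$C$ satisfies Axiom 2 if and only if $f$ is convex.*

*Proof.* Put $x'=y-x<x$, and number the groups from left to right. In the initial equilibrium $s_1>s_3$. Otherwise
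$$
L_1=s_2f(x)+s_3f(y)\ge s_2f(x')+s_1f(y)=L_3,
$$
and then $Cs_1=n_1^2L_1>n_3^2L_3=Cs_3$, a contradiction.

Let $f$ be convex. The move changes the Rayleigh quotient of the initial Perron vector by a positive multiple of
$$
s_1\big(f(x+\eta)-f(x)\big)-s_3\big(f(x')-f(x'-\eta)\big).
$$
This is positive, because $f(x+\eta)-f(x)\ge f(x')-f(x'-\eta)\ge f(\eta)>0$. Hence the largest eigenvalue increases.

Conversely, assume Axiom 2. By continuity and homogeneity in the sizes, the weak inequality holds for sizes $(1,q,1)$ with any real $q>0$. For these sizes the characteristic equation of $B$ is
$$
C\big(C^2-f(y)^2\big)=q^2\Big(C\big(f(x)^2+f(x')^2\big)+2f(x)f(x')f(y)\Big).
$$
As $q\to0$ we have $C\to f(y)$, and therefore
$$
\frac{C-f(y)}{q^2}\longrightarrow\frac{\big(f(x)+f(x')\big)^2}{2f(y)} .
$$
It follows that $f(x+\eta)+f(x'-\eta)\ge f(x)+f(x')$ whenever $x>x'>\eta>0$. Letting $x$ decrease to $x'$ shows that $f$ is midpoint convex. Being continuous, it is convex. ∎

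### 4.3. On Axiom 3

Axiom 3 concerns groups of sizes $(p,q,p)$ at $(0,x,2x)$. It requires the index to increase when equal numbers of individuals pass from the central group to the two others.

**Proposition 4.4.** *If $f$ is convex, then $C$ satisfies Axiom 3.*

*Proof.* Use shares, so that $q=1-2p$, and normalize $f(x)=1$. By convexity, $\phi=f(2x)\ge2$. The Perron vector is symmetric, which gives
$$
C^2-\phi p^2C-2p^2q^2=0 .
$$
In particular $C>\phi p^2$. Differentiating with respect to $p$ and using $q(q-2p)\ge-p^2$, we get
$$
(2C-\phi p^2)\frac{dC}{dp}=2\phi pC+4pq(q-2p)>2p^3(\phi^2-2)>0.\qquad∎
$$

Propositions 4.2–4.4 prove Theorem 4.1.

## 5. Comparing ER Indices with Equilibrium Conflict

Take $\alpha=\gamma=\lambda=1$ and two societies of $100$ individuals, with all losses between groups equal to $1$. Society I has one group of $50$ and fifty groups of one individual. Society II has two groups, of $90$ and $10$.

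| | $P$ | $C$ | bounds $\sqrt{Q/2}$ and $\sqrt Q$ |
|---|---|---|---|
| Society I | 0.130 | 0.038 | 0.036 and 0.050 |
| Society II | 0.090 | 0.090 | 0.090 and 0.127 |

In Society I, $C$ is the positive root of $C^2-0.0049\,C-0.00125=0$. The ER index ranks this society first, although its value of $C$ is less than half that of Society II. The index counts fifty opponents of the large group. But these opponents are disorganized and hardly fight, so the large group has little reason to fight either.

The next result determines how large such errors can be.

**Proposition 5.1.** *Let $\alpha=\gamma=\lambda=1$. For every society with $m$ groups and metric losses,*
$$
\frac1{\sqrt{2m}}\le\frac CP\le2\sqrt m .
$$
*For each $m\ge3$ there are distributions on the line, with $\delta_{ij}=|y_i-y_j|$, for which $C/P<\sqrt{8/m}$, and others for which $C/P>\sqrt m/2$.*

*Proof.* Here $A=\sum_in_i^2\in[1/m,1]$, and $C^2\le Q\le2C^2$ by Theorem 3.2. The Cauchy–Schwarz inequality gives
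$$
P=\sum_{i,j}n_i\,(n_in_j\delta_{ij})\le\sqrt{mAQ}\le\sqrt{2m}\,C .
$$
Next, choose a group $k$ that minimizes $\sum_jn_j\delta_{kj}$, and call the minimum $G$. Then $P\ge AG$. From $\delta_{ij}^2\le2\delta_{ki}^2+2\delta_{kj}^2$ we obtain
$$
C^2\le Q\le4A\sum_jn_j^2\delta_{kj}^2\le4AG^2\le\frac{4P^2}{A}\le4mP^2 .
$$

For the first example, place a group of $m-1$ individuals at $0$ and $m-1$ groups of one individual in $[1,1+\epsilon]$. As $\epsilon\to0$, we have $P\to\frac{m}{8(m-1)}$ and $Q\to\frac1{8(m-1)}$. Hence
$$
\frac CP\le\frac{\sqrt Q}{P}\longrightarrow\frac{\sqrt{8(m-1)}}{m}<\sqrt{\frac8m}.
$$
For the second, take $m$ equal groups, one at $1$ and the others in $[0,\epsilon]$. Then $P\to2(m-1)/m^3$ and $Q\to2(m-1)/m^4$. Hence
$$
\frac CP\ge\frac{\sqrt{Q/2}}{P}\longrightarrow\frac{m}{2\sqrt{m-1}}>\frac{\sqrt m}{2}.\qquad∎
$$

With a public prize, then, large errors require many groups. With a private prize two groups suffice. For $\lambda=0$ and $\alpha=\gamma=1$, the two-group identity of Section 3 gives $C=\sqrt{F/2}$, whereas (0.1) predicts $F$.

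One might hope to repair the index by choosing another antagonism function, for instance one of those in [2]. This cannot be done, even if Condition H and all the axioms are dropped.

**Theorem 5.2.** *Let $\lambda=1$, $\gamma>0$ and $c'(r)=r^{1/\alpha}$ with $\alpha>0$. Let $\delta_{ij}=f(|y_i-y_j|)$, where $f$ is a convex alienation function with $\sup_{d>0}f(2d)/f(d)<\infty$. For every effective antagonism function $\theta$ and every $K\ge1$, there are distributions $S$ and $S'$ with the same population such that, at all their equilibria,*
$$
P_\theta(S)>K\,P_\theta(S')\qquad\text{and}\qquad\rho(S')>K\,\rho(S).
$$

*Proof.* Fix an integer $k>6K$, and let $N=2kM$ with $M$ a large integer. In $S$, place a group of $N/2$ individuals at $0$ and $N/2$ groups of one individual in $[1,2]$. Let
$$
S'=\big((kM,(k-1)M,M),(0,\epsilon,1)\big),
$$
where $\epsilon\in(0,1)$ is so small that $N\,\theta(N/2,\epsilon)\le M\,\theta(N/2,1)$.

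By the monotonicity of $\theta$,
$$
P_\theta(S)\ge\frac{N^2}{4}\,\theta(N/2,1)=\frac k2\,MN\,\theta(N/2,1),
$$
while
$$
P_\theta(S')\le2MN\,\theta(N/2,1)+N^2\,\theta(N/2,\epsilon)\le3MN\,\theta(N/2,1).
$$
This proves the first inequality, for every $M$.

For the second, note that $\gamma n_i\le w_i\le n_i$, so $\gamma^\alpha n_i^{1+\alpha}\le a_i\le n_i^{1+\alpha}$. Both distributions contain a group of share $1/2$, so in both $\gamma^\alpha2^{-1-\alpha}\le A\le1$. By Remark 1.1 and Theorem 3.2, the ratio of $C^{1+\alpha}$ to
$$
W=\sum_{i,j}a_ia_j\delta_{ij}^{1+\alpha}
$$
lies between positive constants that do not depend on $M$ or $\epsilon$. In $S$, every pair of distinct groups includes a group of one individual. In $S'$, the groups at $0$ and $1$ have shares $1/2$ and $1/(2k)$. Therefore
$$
W(S)\le f(2)^{1+\alpha}N^{-\alpha},\qquad W(S')\ge\gamma^{2\alpha}\Big(\frac{f(1)}{4k}\Big)^{1+\alpha}.
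$$
As $M\to\infty$, conflict tends to zero in $S$ and stays bounded away from zero in $S'$. ∎

In particular, under these hypotheses no non-decreasing transformation of $P_\theta$, even one that depends on $N$, stays within a constant factor of conflict.

Finally, the game gives a test for transfers of the kind discussed in [2, Section 5]. Take $\alpha=\gamma=\lambda=1$ and three equal groups at $0,1,2$. Let the central group split into halves that approach the two extremes but remain separate groups. With $f(d)=d$, the value of $C$ falls from $(1+\sqrt3)/9\approx0.304$ to the limit $5/18\approx0.278$. With $f(d)=d^2$, it rises from $(2+\sqrt6)/9\approx0.494$ to the limit $5/9\approx0.556$. The contrast between linear and quadratic alienation, which [2] observes for indices, is thus also present in equilibrium behavior.

## 6. Concluding Remarks

Under Condition C and with metric losses, equilibrium conflict in the ER game is determined up to universal constants by an index computed from the primitives. The constants do not depend on the cost function, the number and sizes of the groups, their cohesion, or the nature of the prize. In the quadratic, public and fully cohesive case, the game agrees with the ER axioms and with the convex alienation of [2]. What it rejects is the assumption that antagonism toward a set of opponents is independent of how those opponents are organized.

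For empirical work, (0.2) uses the same data on shares and distances as (0.1), and adds the single variable $Q$. The two formulas can differ sharply when a large group faces many small ones. Whether the new one fits observed conflict better is an empirical question that our theorems do not settle.

Several theoretical questions remain. We do not know the optimal lower constant in Theorem 2.2. We have not treated asymmetric losses $\delta_{ij}$, or private prizes without Condition C. Our bounds also concern the intensity of conflict and not its onset, which ER study in [7].

## References

[1] J. Aranda, J. F. Díaz, J. C. Narváez, C. Palamidessi, C. Pinzón, F. Valencia and O. Vargas. Minimal Effort to Consensus (MEC) polarization measure. arXiv:2606.13997, 2026.

[2] J. A. Crespo and A. Raventós-Pujol. Revisiting the measurement of polarization. arXiv:2511.18944, 2025.

[3] J. Esteban, L. Mayoral and D. Ray. Ethnicity and conflict: an empirical study. *American Economic Review* 102 (2012), 1310–1342.

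[4] J. Esteban and D. Ray. On the measurement of polarization. *Econometrica* 62 (1994), 819–851.

[5] J. Esteban and D. Ray. Conflict and distribution. *Journal of Economic Theory* 87 (1999), 379–415.

[6] J. Esteban and D. Ray. Linking conflict to inequality and polarization. *American Economic Review* 101 (2011), 1345–1374.

[7] J. Esteban and D. Ray. Polarization, fractionalization and conflict. *Journal of Peace Research* 45 (2008), 163–182.

[8] K. Huremović and A. Ozkes. Polarization in networks: identification-alienation framework. arXiv:2007.07061.

[9] Y. Kawada, Y. Nakamura and K. Sunada. A characterization of the Esteban–Ray polarization measures. *Economics Letters* 169 (2018), 35–37.

[10] J. G. Montalvo and M. Reynal-Querol. Ethnic polarization, potential conflict, and civil wars. *American Economic Review* 95 (2005), 796–816.

[11] I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. *Annals of Mathematics* 38 (1937), 787–793.
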